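\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{A Sharp Threshold for Approximating the Geometric Mean of Quadratic Forms from Few Simultaneous Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how well the geometric mean of $d$ real positive semidefinite quadratic forms can be maximized over the unit sphere in $\R^n$ using few queries $u\mapsto(A_1u,\dots,A_du)$. The inexact Frank-Wolfe method of Shinde, Narayanan and Saunderson accesses its input in this way and, with Gaussian rounding, approaches the ratio $0.2807$. We determine the best possible ratio when arithmetic is exact and only queries are counted. It is an explicit constant $\rho^\star\approx0.4175$. Every fixed ratio below $\rho^\star$ is attained by a randomized algorithm with $\mathrm{polylog}(nd)$ queries. Every fixed ratio above $\rho^\star$ requires more than $n^{1/17}$ queries when $n$ is large and $d$ is a suitable constant multiple of $n$. Our algorithm does not run in polynomial time, and exceeding the Gaussian rounding ratio is known to be NP-hard. The threshold for queries therefore lies strictly above the threshold for NP-hardness.
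\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\tag{GMean}\label{gm}
\max_{x\in\R^n,\ \|x\|=1}\ \prod_{i=1}^d (x^TA_ix)^{1/d},
\end{equation}
where $A_1,\dots,A_d$ are nonzero real positive semidefinite (PSD) matrices. Its special cases include portfolio optimization and maximizing a product of linear forms~\cite{YP}. Let $F(x)=\frac1d\sum_i\log x^TA_ix$, and let $F^\star$ be the maximum of $F$ on the sphere. A unit vector $x$ is \emph{$\rho$-approximate} if $F(x)\ge F^\star+\log\rho$.

The usual approach is to relax $xx^T$ to a matrix in $\mathcal S=\{X\succeq0:\Tr X=1\}$, and then to normalize a Gaussian vector with covariance $X$. Yuan and Parrilo~\cite{YP} show that this achieves, in expectation, the ratio
\[
\rho_G=e^{-L}\approx0.2807,\qquad L=-\E\log g^2=1.27036\ldots,\qquad g\sim\mathcal N(0,1).
\]
Shinde, Narayanan and Saunderson~\cite[Section~6]{SNS} make this approach matrix-free. Their inexact Frank-Wolfe method generates the Gaussian vector from products $\sum_iy_iA_iu$ and values $(u^TA_iu)_{i\le d}$. For fixed $\eta>0$, their analysis gives the ratio $\rho_Ge^{-\eta}$ after $\mathcal O(d\log^2n)$ such operations. Here we determine how far the ratio can be raised by any method that makes few passes of this kind over the input.

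\subsection{Questions addressed by this work}
Each of the two operations above is implemented by one call to the following oracle.
\begin{definition}[\texttt{MVO}]
\texttt{MVO} takes $u\in\R^n$ and returns $(A_1u,\dots,A_du)$. A call to \texttt{MVO} is a \emph{query}. Algorithms may be adaptive and randomized, use exact real arithmetic, and are charged only for queries.
\end{definition}
Since $n$ queries reveal the instance, the interesting budgets are much smaller than $n$. We ask two questions.
\begin{enumerate}
\item Can a polylogarithmic number of queries give a ratio better than $\rho_G$?
\item If so, at which ratio does the number of queries become polynomial?
\end{enumerate}

\paragraph{Motivating example.}
The known instances on which $\rho_G$ is tight have rank-one forms. One generic query determines such an instance, because $A_i=(A_iu)(A_iu)^T/u^TA_iu$. At the other extreme, a form with many comparable eigenvalues is expensive to learn, but its value at a Gaussian vector concentrates, so rounding loses almost nothing. The obstruction we find comes from mixing the two kinds. The low-rank forms favor a list of special vectors, and the high-rank forms conceal which vector on the list is good.

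\subsection{Contributions}
Define
\begin{equation}\label{const}
H(t)=\E\log\frac{(g+\sqrt t)^2}{g^2},\qquad
\omega=\min_{t>0}\frac{\log(1+t)}{H(t)}\approx0.6876,\qquad
\rho^\star=e^{-\omega L}\approx0.4175 .
\end{equation}
We show that $\rho^\star$ answers both questions.
\begin{itemize}
\item For every fixed $\rho<\rho^\star$, Algorithm~\ref{alg} finds a $\rho$-approximate vector with probability at least $4/5$ using $\mathrm{polylog}(nd)$ queries (Theorem~\ref{upper}). It improves both the ratio and the query bound of~\cite{SNS}. In exchange, it solves nonconvex problems between queries and does not keep the $\mathcal O(n+d)$ memory bound of~\cite{SNS}.
\item For every fixed $\rho>\rho^\star$, an algorithm with at most $n^{1/17}$ queries fails with probability at least $9/10$ on some instance, when $n$ is large and $d$ is a suitable constant multiple of $n$ (Theorem~\ref{lower}). This bound needs no complexity assumption.
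\end{itemize}

\subsection{Brief Review of Approximation and Query Bounds}
Barvinok~\cite{Bar} obtained a constant ratio for~\eqref{gm}. Yuan and Parrilo~\cite{YP} improved it to $\rho_G$ and gave a matching integrality gap. Ebrahimnejad, Nagda and Oveis Gharan~\cite[Theorem~1.5]{ENO} proved that every larger constant is NP-hard to achieve, already for rank-one forms. Peregudin~\cite{Per} studies sharp thresholds for related power means. These results assume explicit input and do not give query lower bounds.

Lower bounds for adaptive products with a single matrix are known for eigenvectors and linear systems~\cite{SER,BHSW,DEM}. They concern the dependence on accuracy or conditioning. For $d=1$, every constant ratio below $1$ in~\eqref{gm} takes only $\mathcal O(\log n)$ products. We know of no earlier published work that determines a query threshold for~\eqref{gm}.

Several of our tools come from earlier work. The algorithm uses matrix multiplicative weights with Gaussian sketches~\cite{AK}, applied to a field that is not a gradient, as in work on expected variational inequalities~\cite{EVI}. Its initialization follows methods for positive linear and semidefinite programs~\cite{LN,PTZ}. Splitting a matrix into a low-rank part and a remainder that concentrates is familiar from trace estimation~\cite{Hutch}. Perturbing a Gaussian rounding, and analyzing it through the logarithm of a noncentral Gaussian, appears in~\cite{ENO}. In the lower bound, the sign forms are the dictatorship test of~\cite{GRSW,BRS,ENO}. Lemma~\ref{cond} adapts the block Krylov viewpoint and Chebyshev spectra of~\cite{Chewi,BN}. The main new ingredients are the inequality in Proposition~\ref{scalar} and the instances of Section~\ref{sec:lower}, which lead to the same constant.

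\subsection{Notations and Outline}
\paragraph{Notations.}
We write $\ip AB=\Tr(A^TB)$, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $g$ always denotes a standard normal scalar. For symmetric $Y$, let $X(Y)=e^Y/\Tr e^Y$.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects background and terminology. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:impl} implements its two subroutines. Section~\ref{sec:lower} proves the lower bound. The scalar estimates are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
For $s,t\ge0$ let $K(s,t)=\E\log(s+(g+\sqrt t)^2)$, so that $H(t)=K(0,t)+L$. For $a>0$ and $w\sim\mathcal N(\mu,\Sigma)$ we have
\begin{equation}\label{laplace}
\log a=\int_0^\infty(e^{-u}-e^{-ua})\frac{du}u,\qquad
\E e^{-u\|w\|^2}=\frac{\exp(-u\mu^T(I+2u\Sigma)^{-1}\mu)}{\det(I+2u\Sigma)^{1/2}} .
\end{equation}
Consequently
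\begin{equation}\label{Kint}
K(s,t)=\int_0^\infty\Big(e^{-u}-\frac{e^{-us-ut/(1+2u)}}{\sqrt{1+2u}}\Big)\frac{du}{u},
\end{equation}
and $K$ is increasing and concave in each argument.

\begin{prop}\label{constants}
The minimum in~\eqref{const} is attained at a unique point $\lambda$, and $6<\lambda<7$. With $p=L/H(\lambda)$ and $\beta_0=1-p\lambda H'(\lambda)$,
\[
0.64<\omega<0.69,\qquad 0.42<p<0.45,\qquad 0.44<\beta_0<0.47,\qquad p\log(1+\lambda)=\omega L .
\]
\end{prop}
The proof is in Appendix~\ref{app}. We also use three standard facts.

\begin{fact}\label{gt}
If $Y$ is symmetric and $0\preceq E\preceq aI$ with $a\le1$, then $\log\Tr e^{Y+E}\le\log\Tr e^Y+(1+a)\ip{E}{X(Y)}$.
\end{fact}
This follows from the Golden-Thompson inequality and $e^E\preceq I+(1+a)E$.

\begin{fact}[\cite{DS}]\label{sv}
For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.
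\end{fact}

\begin{fact}\label{adapt}
Given the outcomes of finitely many adaptively chosen linear measurements of a standard Gaussian vector, its component orthogonal to the measured directions is standard Gaussian on that subspace.
\end{fact}

\subsection{Terminology}\label{sec:terms}
Fix an accuracy parameter $\eta\in(0,1/2)$.
\begin{itemize}
\item \emph{Known matrix.} A matrix $W\in\mathcal S$ is known if we hold a factorization $W=ZZ^T$ in which every column of $Z$ is a multiple of a queried vector. We then hold every $A_iZ$. Convex combinations of known matrices are known.
\item \emph{Split of $A_i$ at a known $W$.} Let $\Sigma_i=A_i^{1/2}WA_i^{1/2}$, and let $P_i$ project onto its eigenvectors with eigenvalue greater than $\eta^4\Tr\Sigma_i$. Set
\[
B_i=A_i^{1/2}P_iA_i^{1/2},\qquad \bar b_i=\ip{B_i}{W},\qquad \bar m_i=\ip{A_i-B_i}{W}.
\]
Then $0\preceq B_i\preceq A_i$ and $\operatorname{rank}P_i\le\eta^{-4}$. The split needs no further queries, since $B_i=\sum\nu^{-1}(A_iZv)(A_iZv)^T$, where $(\nu,v)$ ranges over orthonormal eigenpairs of $Z^TA_iZ$ with $\nu>\eta^4\Tr(Z^TA_iZ)$.
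\item \emph{Score.} For $\bar m,\bar b,b\ge0$ with $\bar m+\bar b>0$, let
\[
\Psi(\bar m,\bar b;b)=(1-p)\,\E\log(\bar m+\bar bg^2)+p\,\E\log\Big(\bar m+\big(\sqrt{\bar b}\,g+\sqrt{\lambda b}\big)^2\Big).
\]
\end{itemize}

\section{An Algorithm for Ratios below $\rho^\star$}\label{sec:alg}
The algorithm looks for a known matrix $W$ and a unit vector $x$ such that a Gaussian vector with covariance $W$, shifted by $\sqrt\lambda\,x$ with probability $p$, is a good solution. It chooses $x$ using only the low-rank parts $B_i$. The following inequality, proved in Appendix~\ref{app}, bounds the cost of ignoring the remainders $A_i-B_i$ by a linear expression.

\begin{prop}\label{scalar}
For all $\bar m,\bar b\ge0$ with $\bar m+\bar b>0$ there are explicit multipliers $0\le\beta\le\alpha\le3/(\bar m+\bar b)$ such that
\begin{equation}\label{key}
\Psi(\bar m,\bar b;b)\ \ge\ \log(m+b)-\alpha(m-\bar m)-\beta(b-\bar b)\qquad\text{for all }m,b\ge0 .
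\end{equation}
\end{prop}

A multiplicative weights iteration makes the linear terms negligible. It uses two subroutines, which are implemented in Section~\ref{sec:impl}. Let $\ell=\mathcal O(\log(4nd))$ be the least multiple of $8$ with $\ell\ge2+2\log n$ and $2^{\ell/8}>3nd\ell$.

\begin{definition}[\texttt{SAMPLE}]
\texttt{SAMPLE}$(Y,\Lambda,\epsilon)$ takes a matrix $0\preceq Y\preceq\Lambda I$ whose product with a vector costs one query. It returns a known $\widehat X$ such that, with probability at least $1-\epsilon$, for all $i$,
\begin{equation}\label{sample}
\max\{|\Tr\Delta_i|,\|\Delta_i\|\}\le\epsilon\ip{A_i}{X(Y)},\qquad\text{where }\Delta_i=A_i^{1/2}\big(\widehat X-X(Y)\big)A_i^{1/2}.
\end{equation}
\end{definition}

\begin{definition}[\texttt{CENTER}]
\texttt{CENTER} returns a known $X_0$ such that $\frac1d\sum_iA_i/\ip{A_i}{X_0}\preceq\ell^3I$ with probability at least $9/10$.
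\end{definition}

\begin{algorithm}[h]
\caption{Search for a shifted Gaussian rounding}\label{alg}
\textbf{Input}: \texttt{MVO} for~\eqref{gm}, accuracy $\eta\in(0,1/2)$
\begin{algorithmic}[1]
\STATE Set $\gamma=\eta^2/(3\ell^3)$, $T=\lceil\log(2n)/(\gamma\eta)\rceil$, $\epsilon=\min\{\eta^5,1/(10T)\}$, $Y_1=0$ and $X_0=\texttt{CENTER}$.
\FOR{$t=1,\dots,T$}
\STATE Set $\widehat X_t=\texttt{SAMPLE}(Y_t,T,\epsilon)$ and $W_t=(1-\eta)\widehat X_t+\eta X_0$.
\STATE Split each $A_i$ at $W_t$ to get $(B_i,\bar m_i,\bar b_i)$. Take $(\alpha_i,\beta_i)$ from Proposition~\ref{scalar}.
\STATE Find a unit vector $x_t$ maximizing $V_t(x)=\frac1d\sum_i\Psi(\bar m_i,\bar b_i;x^TB_ix)$, and query $x_t$.
\STATE Set $J_t=\frac1d\sum_i\big(\alpha_i(A_i-B_i)+\beta_iB_i\big)$ and $Y_{t+1}=Y_t+\gamma J_t$.
\ENDFOR
\STATE \textbf{return} a maximizer of $F$ among unit vectors in the span of all queries.
\end{algorithmic}
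\end{algorithm}

Each $Y_t$ is stored as a linear combination of the $A_i$ and of explicit matrices, so a product with $Y_t$ costs one query. The maximizations in Steps 5 and 8 involve only data already obtained.

\subsection{Analysis of Algorithm~\ref{alg}}
We first show that small eigenvalues of a covariance matrix behave like a deterministic contribution.

\begin{lemma}\label{flat}
Let $w\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\ne0$. Let $\bar b$ be the sum of the eigenvalues of $\Sigma$ greater than $\eta^4\Tr\Sigma$, and let $\bar m=\Tr\Sigma-\bar b$. Then
\[
\E\log\|w\|^2\ge\E\log Q-4\eta,\qquad\text{where }Q=\bar m+\big(\sqrt{\bar b}\,g+\|\mu\|\big)^2 .
\]
\end{lemma}
\begin{proof}
Scale so that $\Tr\Sigma=1$. For $u>0$ put $u'=u/(1+2u\eta^4)$. Each eigenvalue $\nu\le\eta^4$ satisfies $\log(1+2u\nu)\ge2u'\nu$, and $\|\Sigma\|\le\bar b+\eta^4$. Hence
\[
\det(I+2u\Sigma)\ge(1+2u'\bar b)e^{2u'\bar m},\qquad \frac{u}{1+2u\|\Sigma\|}\ge\frac{u'}{1+2u'\bar b}.
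\]
By~\eqref{laplace}, $\E e^{-u\|w\|^2}\le\E e^{-u'Q}$. For $u\le\eta^{-2}$ this is at most $\E e^{-uQ/(1+2\eta^2)}$. For larger $u$ we use $\E e^{-u\|w\|^2}\le(1+2u)^{-1/2}$. The first identity in~\eqref{laplace} now gives
\[
\E\log\|w\|^2-\E\log\frac{Q}{1+2\eta^2}\ge-\int_{\eta^{-2}}^\infty\frac{du}{u\sqrt{2u}}=-\sqrt2\,\eta .
\]
Finally, $\log(1+2\eta^2)+\sqrt2\,\eta\le4\eta$.
\end{proof}

\begin{lemma}[Rounding]\label{round}
For every $t$, the output $\hat x$ of Algorithm~\ref{alg} satisfies $F(\hat x)\ge V_t(x_t)-\omega L-4\eta$.
\end{lemma}
\begin{proof}
Let $z\sim\mathcal N(0,W_t)$. Put $x=z$ with probability $1-p$, and $x=(z+\sqrt\lambda\,x_t)/\sqrt{1+\lambda}$ with probability $p$. Apply Lemma~\ref{flat} to $A_i^{1/2}z$ and to $A_i^{1/2}(z+\sqrt\lambda\,x_t)$. Since $A_i\succeq B_i$ and $\Psi$ is increasing in its last argument,
\[
\E\log x^TA_ix\ge\Psi(\bar m_i,\bar b_i;x_t^TB_ix_t)-p\log(1+\lambda)-4\eta .
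\]
Also $\E\log\|x\|^2\le\log\E\|x\|^2=0$. Averaging over $i$ gives $\E F(x/\|x\|)\ge V_t(x_t)-\omega L-4\eta$. The vector $x$ always lies in the span of the queries, so $\hat x$ does at least as well.
\end{proof}

\begin{lemma}[Some iterate has a large score]\label{good}
Suppose all subroutine calls succeed. Then $V_t(x_t)\ge F^\star-\mathcal O(\eta)$ for some $t$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Since $\beta_i\le\alpha_i\le3/\ip{A_i}{W_t}$ and $W_t\succeq\eta X_0$, we have
\begin{equation}\label{width}
0\preceq\gamma J_t\preceq\eta I,\qquad\ip{J_t}{W_t}\le3 .
\end{equation}
In particular, $0\preceq Y_t\preceq TI$, so each call to \texttt{SAMPLE} has a valid input. Let $x^\star$ be optimal and write $X_t=X(Y_t)$. By Fact~\ref{gt},
\[
\gamma\sum_{t=1}^Tx^{\star T}J_tx^\star\le\log\Tr e^{Y_{T+1}}\le\log n+(1+\eta)\gamma\sum_{t=1}^T\ip{J_t}{X_t}.
\]
So some $t$ satisfies $x^{\star T}J_tx^\star\le(1+\eta)\ip{J_t}{X_t}+\eta$. Fix this $t$.

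By~\eqref{sample} and $\operatorname{rank}P_i\le\eta^{-4}$, both $|\ip{A_i}{\widehat X_t-X_t}|$ and $|\ip{B_i}{\widehat X_t-X_t}|=|\Tr P_i\Delta_i|$ are at most $\eta\ip{A_i}{X_t}$. Moreover, $\ip{A_i}{X_t}\le4\ip{A_i}{W_t}$. Writing the $i$th term of $J_t$ as $\alpha_iA_i-(\alpha_i-\beta_i)B_i$, we obtain
\[
\ip{J_t}{X_t}\le\ip{J_t}{\widehat X_t}+24\eta\le\frac{\ip{J_t}{W_t}}{1-\eta}+24\eta .
\]
With~\eqref{width}, this yields $x^{\star T}J_tx^\star-\ip{J_t}{W_t}\le\mathcal O(\eta)$. Now apply~\eqref{key} with $m=x^{\star T}(A_i-B_i)x^\star$ and $b=x^{\star T}B_ix^\star$, and average over $i$:
\[
V_t(x_t)\ge V_t(x^\star)\ge F^\star-\big(x^{\star T}J_tx^\star-\ip{J_t}{W_t}\big)\ge F^\star-\mathcal O(\eta).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
For every instance of~\eqref{gm} and every $\eta\in(0,1/2)$, Algorithm~\ref{alg} makes $(\log(4nd)/\eta)^{\mathcal O(1)}$ queries to \texttt{MVO}. With probability at least $4/5$, its output is $\rho^\star e^{-\mathcal O(\eta)}$-approximate. The implied constants are absolute.
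\end{theorem}
\begin{proof}
All subroutine calls succeed with probability at least $1-1/10-T\epsilon\ge4/5$. Lemmas~\ref{round} and~\ref{good} then give the ratio. Both $T$ and $1/\epsilon$ are polynomial in $\log(4nd)/\eta$, so the query bound follows from Lemmas~\ref{implS} and~\ref{implC} below.
\end{proof}

\section{Implementing \texttt{SAMPLE} and \texttt{CENTER}}\label{sec:impl}

\begin{lemma}\label{implS}
For $\Lambda\ge1$ and $\epsilon\le1/2$, \texttt{SAMPLE} can be implemented with $\mathcal O\big((\Lambda+\log\frac1\epsilon)\,\epsilon^{-2}\log^2\frac{2d}\epsilon\big)$ queries.
\end{lemma}
\begin{proof}
A Taylor polynomial $P$ of $e^{x/2}$ of degree $\mathcal O(\Lambda+\log\frac1\epsilon)$ gives a matrix $U=P(Y)^2$ with $(1-\frac\epsilon{10})e^Y\preceq U\preceq e^Y$. Apply $P(Y)$ to $k$ independent standard Gaussian vectors, and query the results $z_1,\dots,z_k$. Set $\widehat U=\frac1k\sum_jz_jz_j^T$ and return $\widehat X=\widehat U/\Tr\widehat U$.

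For $A\succeq0$ and $\Delta=A^{1/2}(\widehat U-U)A^{1/2}$, both $\E(\Tr\Delta)^2$ and $\E\|\Delta\|_F^2$ are at most $2\ip AU^2/k$. By hypercontractivity~\cite{Jan}, the $L^r$ norm of a vector-valued quadratic polynomial in Gaussian variables is at most $r-1$ times its $L^2$ norm, for $r\ge2$. Take $r$ of order $\log(2d/\epsilon)$ and $k$ a large multiple of $r^2/\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$, both $|\Tr\Delta|$ and $\|\Delta\|_F$ are at most $\frac\epsilon{10}\ip AU$ for every $A\in\{I,A_1,\dots,A_d\}$.

On this event $\widehat U/\Tr e^Y$ satisfies~\eqref{sample} with $\epsilon/5$ in place of $\epsilon$, and its trace is within $\epsilon/5$ of $1$. After normalization the relative error is at most $(2\epsilon/5)/(1-\epsilon/5)\le\epsilon$.
\end{proof}

\begin{lemma}\label{implC}
\texttt{CENTER} can be implemented with $\ell^{\mathcal O(1)}$ queries.
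\end{lemma}
\begin{proof}
Let $T_0=\ell^2/8$. We call \texttt{SAMPLE} $T_0+1$ times with $\Lambda=\ell$ and $\epsilon=1/(10(T_0+1))$, and assume that all calls succeed. The first call uses $Y=0$. From its output set $y_i=1/(2n\ip{A_i}{\widehat X})$, so that $1/3\le y_i\Tr A_i\le1$. Declare all indices active.

In each of $T_0$ rounds, call \texttt{SAMPLE} on $Y=\frac1d\sum_{i=1}^dy_iA_i$. Permanently deactivate each $i$ with $y_i\ip{A_i}{\widehat X}\ge1$, and multiply the remaining active weights by $1+1/\ell$. While $\|Y\|\le\ell$, the increment $E$ of $Y$ satisfies $0\preceq E\preceq I$ and $\ip{E}{X(Y)}\le2/\ell$. By Fact~\ref{gt} and induction, at all times
\[
\|Y\|\le\log\Tr e^Y\le1+\log n+4T_0/\ell\le\ell .
\]
An index still active at the end would have $y_i\Tr A_i\ge2^{\ell/8}/3>nd\ell$, contradicting $\Tr Y\le n\ell$. So the average $X_0$ of the $T_0$ sampled matrices satisfies $y_i\ip{A_i}{X_0}\ge1/T_0$ for every $i$. Hence $\frac1d\sum_iA_i/\ip{A_i}{X_0}\preceq T_0Y\preceq\ell^3I$.
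\end{proof}

\section{A Lower Bound for Ratios above $\rho^\star$}\label{sec:lower}
Fix $\rho>\rho^\star$, and in this section let $\eta=\log(\rho/\rho^\star)$. We construct instances in which every $\rho$-approximate vector is large in one hidden coordinate. We then show that few queries cannot locate this coordinate. All asymptotic notation refers to $n\to\infty$ with $\rho$ fixed.

\subsection{The hard instances}
The construction uses constants $\tau,\zeta\in(0,1)$ and integers $M,D\ge2$, chosen in this order in Lemma~\ref{sound}. Let $d=Dn$, $q=\lfloor n^{1/17}\rfloor$, $R=9q^2$ and $\kappa=\tau/(6\sqrt n)$. Define
\[
\nu_l=\sin^2\frac{(2l-1)\pi}{4q}\quad(1\le l\le q),\qquad N=\Diag(\nu_1I_{9q},\dots,\nu_qI_{9q}),\qquad S=\frac\tau RN .
\]
There are two kinds of forms, and all random objects below are independent.
\begin{itemize}
\item \textbf{Sign forms.} For $d_1=\lfloor\omega d\rfloor$ indices, $A_i=a_ia_i^T$ with $a_i$ uniform in $\{\pm1\}^n$.
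\item \textbf{Masked forms.} For the other $d_2=d-d_1$ indices,
\begin{equation}\label{masked}
A_i=\Diag(c_i)+E_i,\qquad E_i=\Gamma_i^TS\Gamma_i+\tau I+\kappa(G_i+G_i^T),
\end{equation}
where $\Gamma_i\in\R^{R\times n}$ and $G_i\in\R^{n\times n}$ are standard Gaussian.
\end{itemize}
Under the law $\mathbb P_0$, each entry $c_{ik}$ equals $M$ with probability $1/M$ and is zero otherwise. The law $\mathbb P_j$, for $1\le j\le n$, is the same except that $c_{ij}=1$ for all masked $i$. Every column of $(c_{ik})$ has mean one, but only column $j$ contributes to most of the masked forms. The masks $E_i$ have little effect on the objective, and their role is to hide the entries $c_{ik}$ from queries.

\subsection{Good vectors use the hidden coordinate}
\begin{lemma}\label{sound}
The constants can be chosen, depending only on $\rho$, so that the following holds for large $n$ and every $j$. With $\mathbb P_j$-probability at least $0.98$, all $A_i$ are nonzero and PSD, and every $\rho$-approximate unit vector has $|x_j|\ge\zeta$.
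\end{lemma}
\begin{proof}
\textbf{Choosing $\tau$.} Let $\varphi(s)=\log(s^2+\tau)$, which is $\tau^{-1/2}$-Lipschitz. For $r\in[0,1]$ put
\[
f_\tau(r)=(1-\omega)\log(r+6\tau)+\omega\,\E\varphi(\sqrt r\,g+\sqrt{1-r}).
\]
As $\tau\downarrow0$, these continuous functions decrease pointwise to a function $f_0$ with $f_0(0)=-\infty$. By the definition of $\omega$,
\[
f_0\Big(\frac1{1+t}\Big)=-\log(1+t)+\omega H(t)-\omega L\le-\omega L\qquad(t\ge0).
\]
The nested compact sets $\{f_\tau\ge-\omega L+\eta/2\}$ therefore have empty intersection. Fix $\tau<\min\{1,\eta/6\}$ such that $f_\tau<-\omega L+\eta/2$ on $[0,1]$.

\textbf{Typical instances.} By Fact~\ref{sv}, applied to each $G_i$ and to the stacked $\Gamma_i$, and by Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{typical}
E_i\succeq0\ \text{ for all }i,\qquad\frac1{d_2}\sum_iE_i\preceq4\tau I,\qquad\frac1{d_2}\sum_ic_{ik}\le1+\tau\ \text{ for all }k.
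\end{equation}
On this event the instance is valid and $F^\star\ge F(e_j)\ge0$. For the sign forms, symmetrization and the contraction inequality~\cite{LT} give
\[
\E\sup_{\|x\|\le1}\Big(\frac1{d_1}\sum_i\varphi(a_i^Tx)-\E\varphi(a^Tx)\Big)\le2\sqrt{\frac n{\tau d_1}},
\]
where $a$ is uniform in $\{\pm1\}^n$. The supremum is nonnegative. So for $D$ large it is at most $\tau$ with probability at least $0.99$. Assume this and~\eqref{typical}.

Take a unit vector $x$ with $|x_j|<\zeta$. Let $\mathcal I=\{k:|x_k|\ge\zeta\}$, so that $j\notin\mathcal I$, and let $r=\sum_{k\notin\mathcal I}x_k^2$.

\textbf{Sign forms.} The Berry-Esseen theorem in Wasserstein distance~\cite{CGS} states that $\sum_{k\notin\mathcal I}a_kx_k$ is within $C\sum_{k\notin\mathcal I}|x_k|^3/r\le C\zeta$ of $\sqrt r\,g$, for an absolute constant $C$. (The distance is zero if $r=0$.) Choose $\zeta$ with $C\zeta/\sqrt\tau\le\tau$. The remaining sum $\xi=\sum_{k\in\mathcal I}a_kx_k$ is independent of the first and has $\E\xi^2=1-r$. The function $t\mapsto\E\varphi(\sqrt r\,g+\sqrt t)$ is concave, by~\eqref{Kint} if $r>0$ and directly if $r=0$. Hence
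\[
\frac1{d_1}\sum_i\log(a_i^Tx)^2\le\E\varphi(\sqrt r\,g+\xi)+2\tau\le\E\varphi(\sqrt r\,g+\sqrt{1-r})+2\tau .
\]

\textbf{Masked forms.} Write $x^TA_ix=s_i+t_i$ with $t_i=\sum_{k\in\mathcal I}c_{ik}x_k^2$. By~\eqref{typical}, the $s_i$ are nonnegative and have average at most $r+5\tau$. For $k\in\mathcal I$ we have $\sqrt{c_{ik}}=c_{ik}/\sqrt M$. So the average of $\sqrt{t_i}$ is at most $2M^{-1/2}\sum_{k\in\mathcal I}|x_k|\le2/(\zeta\sqrt M)$. Using $\log(s+t)\le\log(s+\tau)+\sqrt{t/\tau}$ and Jensen's inequality,
\[
\frac1{d_2}\sum_i\log x^TA_ix\le\log(r+6\tau)+\frac2{\zeta\sqrt{M\tau}}\le\log(r+6\tau)+\tau
\]
once $M$ is large.

We combine the two bounds. Replacing $d_1/d$ by $\omega$ costs $\mathcal O(1/d)$, so $F(x)\le f_\tau(r)+3\tau<-\omega L+\eta\le F^\star+\log\rho$.
\end{proof}

\subsection{Few queries cannot remove the masks}
Fix an algorithm with at most $q$ queries. By linearity, we may assume that it makes exactly $q$ orthonormal queries $u_1,\dots,u_q$. On invalid inputs we extend it in any way that keeps this property and returns a unit vector. For masked $i$, put $y_{it}=\Gamma_iu_t$.

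The reply $A_iu_t$ contains the noise $\Gamma_i^TSy_{it}$. The next lemma shows that no linear combination of replies nearly cancels the vectors $Sy_{it}$.

\begin{lemma}\label{cond}
Let $\sigma^2=\tau^2/(2592\,q^7)$. With $\mathbb P_0$-probability $1-o(1)$, the matrix $[Sy_{i1},\dots,Sy_{iq}]$ has smallest singular value at least $\sigma$ for every masked $i$.
\end{lemma}
\begin{proof}
Fix $i$, drop it from the notation, and condition on all randomness other than $\Gamma$. Before query $t$, the history is determined by the adaptive linear measurements $\Gamma u_s$ and $\Gamma^TSy_s$ for $s<t$. Let $\mathcal A_t=\operatorname{span}\{Ny_s:s<t\}$. Since $u_t$ is orthogonal to the earlier queries, Fact~\ref{adapt} shows that the projection of $y_t$ onto $\mathcal A_t^\perp$ is conditionally standard Gaussian. Add to it an independent standard Gaussian vector in $\mathcal A_t$. This produces independent standard Gaussian vectors $\xi_1,\dots,\xi_q\in\R^R$ with $y_t-\xi_t\in\mathcal A_t$.

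By induction on $t$, for every $w\in\R^q$ there are polynomials $P_1,\dots,P_q$ of degree less than $q$ such that
\[
\sum_tw_ty_t=\sum_sP_s(N)\xi_s,\qquad P_s(0)=w_s .
\]
Any polynomial $P$ of degree less than $q$ can be written as $P(\sin^2\frac\phi2)=\sum_{k=0}^{q-1}b_k\cos k\phi$. Discrete orthogonality of the cosines and the Cauchy-Schwarz inequality give
\[
\sum_{l=1}^qP(\nu_l)^2\ge\frac q2\sum_kb_k^2\ge\frac12P(0)^2 .
\]
Divide $[\xi_1,\dots,\xi_q]$ into $q$ blocks of size $9q\times q$, matching the blocks of $N$. By Fact~\ref{sv}, all of them have smallest singular value at least $\sqrt q$, except with probability $qe^{-q/2}$. Since $\nu_l\ge1/(4q^2)$, we then have, for every $w$,
\[
\Big\|S\sum_tw_ty_t\Big\|^2\ge\frac{\tau^2}{R^2}\cdot\frac{q}{16q^4}\sum_{l,s}P_s(\nu_l)^2\ge\sigma^2\|w\|^2 .
\]
A union bound over $i$ finishes the proof, because $dqe^{-q/2}\to0$.
\end{proof}

\subsection{Few queries cannot find the hidden coordinate}
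The laws $\mathbb P_0$ and $\mathbb P_j$ differ in $d_2$ entries, but these entries have equal means. The next lemma uses this to obtain a bound that is quadratic in the signal strength $v$.

\begin{lemma}\label{chi}
Let $z_1,\dots,z_k$ be independent standard Gaussian vectors and let $\delta\in\R^k$. An observer makes a bounded number of measurements $a^Tz_i+b\delta_i$, choosing $(i,a,b)$ adaptively. Suppose that, on every run and for every $i$, some vector $w_i$ with $\|w_i\|^2\le v$ satisfies $a^Tw_i=b$ for all measurements made on index $i$.

Let $\mathbb Q_0$ be the law of the observations when $\delta=0$. Let $\mathbb Q$ be their law when the $\delta_i$ are independent of each other and of the $z_i$, have mean zero, and satisfy $|\delta_i|\le M$. Then $\chi^2(\mathbb Q\,\|\,\mathbb Q_0)\le e^{kv^2M^4/2}-1$.
\end{lemma}
\begin{proof}
Apply Gram-Schmidt to the measurements on each index. If $a$ is a linear combination of earlier directions, the existence of $w_i$ forces $b$ to be the same combination of earlier coefficients. Such a measurement is redundant and can be discarded. By Fact~\ref{adapt}, each remaining observation is $b\delta_i$ plus a fresh standard normal variable. By Bessel's inequality, $\sum b^2\le v$ on each index.

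Append one more observation of this form for each $i$, so that $\sum b^2=v$ exactly. This cannot decrease the divergence. For fixed $\delta$, the likelihood ratio is now $\mathcal L_\delta=\exp(\delta^T\xi-v\|\delta\|^2/2)$, where $\xi_i$ is the sum of the observations on index $i$, each multiplied by its coefficient $b$. Since $\E_{\mathbb Q_0}\mathcal L_\delta=1$ for every $\delta\in\R^k$, we have $\E_{\mathbb Q_0}\mathcal L_\delta\mathcal L_{\delta'}=e^{v\delta^T\delta'}$. Average over independent copies $\delta,\delta'$. Each $\delta_i\delta_i'$ has mean zero and absolute value at most $M^2$, so Hoeffding's lemma bounds the average by $e^{kv^2M^4/2}$.
\end{proof}

\begin{lemma}\label{hide}
For large $n$ there is a $j$ such that the algorithm's output $x$ satisfies $\mathbb P_j(|x_j|<\zeta)\ge0.98$.
\end{lemma}
\begin{proof}
For a given $j$, consider an observer who runs the algorithm and handles query $t$ as follows.
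\begin{enumerate}
\item Stop if $\sum_{s\le t}u_{s,j}^2>100q/n$. Otherwise, observe $y_{it}$ for all masked $i$.
\item Stop if some $[Sy_{i1},\dots,Sy_{it}]$ has smallest singular value less than $\sigma$. Otherwise, observe all $A_iu_t$.
\end{enumerate}
Let $\mathcal E_j$ be the event that the observer never stops and $|x_j|<\zeta$. In a complete run, at most $n/100$ coordinates violate the first test, and at most $\zeta^{-2}$ have $|x_j|\ge\zeta$. By averaging and Lemma~\ref{cond}, some $j$ has $\mathbb P_0(\mathcal E_j)\ge0.99-o(1)$. Fix this $j$.

Condition on the algorithm's random seed, on the sign forms, and on all $c_{ik}$ with $k\ne j$. These have the same law under $\mathbb P_0$ and $\mathbb P_j$. Put $\delta_i=c_{ij}-1$. After known terms are subtracted, the observations on index $i$ are the coordinates of
\[
\Gamma_iu_s\qquad\text{and}\qquad\Gamma_i^T(Sy_{is})+\kappa(G_i+G_i^T)u_s+\delta_iu_{s,j}e_j .
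\]
Because $y_{is}$ is observed first, these are measurements of the type in Lemma~\ref{chi}, with $z_i=(\Gamma_i,G_i)$.

It remains to construct $w_i$. Let $e'$ be the projection of $e_j$ onto the span of the queries that passed the first test, so that $\|e'\|^2\le100q/n$. By the second test, there is a vector $\psi_i\in\R^R$ with $\|\psi_i\|\le\|e'\|/\sigma$ such that $\psi_i^TSy_{is}=u_{s,j}$ whenever $A_iu_s$ was observed. Take $w_i=(\Gamma',G')$, where
\[
\Gamma'=\psi_i(e_j-e')^T,\qquad G'=\frac{e'e'^T}{2\kappa}.
\]
For the measurements that were made, $\Gamma'u_s=0$ and
\[
\Gamma'^T(Sy_{is})+\kappa(G'+G'^T)u_s=u_{s,j}(e_j-e')+u_{s,j}e'=u_{s,j}e_j ,
\]
as required. Furthermore,
\[
\|w_i\|^2\le v:=\frac{100q}{n\sigma^2}+\frac{(100q/n)^2}{4\kappa^2}=\mathcal O(q^8/n).
\]
Under $\mathbb P_j$ we have $\delta=0$. Under $\mathbb P_0$ the $\delta_i$ are independent, centered and bounded by $M$. Since $d_2v^2M^4=\mathcal O(q^{16}/n)=o(1)$, Lemma~\ref{chi} shows that the two laws of the observer's record are at total variation distance $o(1)$, uniformly in the conditioning. The record determines $\mathcal E_j$, so $\mathbb P_j(\mathcal E_j)\ge0.99-o(1)$.
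\end{proof}

\begin{theorem}\label{lower}
For every $\rho>\rho^\star$ there are integers $D$ and $n_0$ with the following property. Let $n\ge n_0$ and $d=Dn$. For every randomized algorithm making at most $n^{1/17}$ queries to \texttt{MVO}, there is an instance of~\eqref{gm} on which its output is $\rho$-approximate with probability at most $1/10$.
\end{theorem}
\begin{proof}
None of the error terms above depends on the algorithm. Take $j$ from Lemma~\ref{hide}. By Lemma~\ref{sound}, with $\mathbb P_j$-probability at least $0.96$ the instance is valid and the output is not $\rho$-approximate. Some fixed valid instance therefore has failure probability greater than $9/10$.
\end{proof}

\section{Discussion}
We showed that the supremum of the ratios attainable for~\eqref{gm} with polylogarithmically many calls to \texttt{MVO} is $\rho^\star$. Together with~\cite{YP,ENO}, this gives three regimes. Ratios below $\rho_G$ are attainable in polynomial time. Ratios strictly between $\rho_G$ and $\rho^\star$ are NP-hard to attain, but need only polylogarithmically many queries. Ratios above $\rho^\star$ need polynomially many queries, whatever computation is allowed.

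We have not optimized the exponent $1/17$, and we do not know whether a nearly linear number of queries is needed just above $\rho^\star$. Our theorems also leave open the ratio $\rho^\star$ itself and the case of complex forms. Finally, the lower bound uses the fact that each query applies all the $A_i$ to the same vector, as the method of~\cite{SNS} does. It does not cover algorithms that choose a different vector for each form.

\appendix
\section{Scalar estimates}\label{app}
Let $h=H'$. Differentiating~\eqref{Kint} and substituting $r=(1+2u)^{-1/2}$ gives $h(t)=\int_0^1e^{-t(1-r^2)/2}\,dr$. Integration by parts then gives the differential equation below, and the series follows from it:
\begin{equation}\label{ode}
2th'(t)+(1+t)h(t)=1,\qquad H(t)=\sum_{k\ge1}\frac{(-1)^{k-1}t^k}{k\,(2k-1)!!}.
\end{equation}
Twenty terms of this alternating series, and of its derivative, give the following values to within $10^{-4}$:
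\begin{equation}\label{values}
H(4.5)=2.4622,\quad H(6)=2.8295,\quad H(7)=3.0219,\quad h(6)=0.2102,\quad h(7)=0.1762 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{constants}]
Let $y(t)=(1+t)h(t)$ and $\phi(t)=y(t)\log(1+t)-H(t)$. The derivative of $\log(1+t)/H(t)$ has the sign of $-\phi(t)$. Also $\phi(0)=0$ and $\phi'(t)=y'(t)\log(1+t)$. Put $z(t)=(1+t)^2/(1+t^2)$ and $\mu(t)=\sqrt t\,e^{t/2}/(1+t)$. From~\eqref{ode},
\[
y'=\frac{1+t^2}{2t(1+t)}(z-y),\qquad\big(\mu(z-y)\big)'=\mu z' .
\]
We have $\mu(0)=0$, and $z'$ is positive on $(0,1)$ and negative on $(1,\infty)$. So $y'$ is initially positive and changes sign at most once, and the same is then true of $\phi$. By~\eqref{values}, $\phi(6)>0.03$ and $\phi(7)<-0.08$. The minimizer $\lambda$ is therefore unique and lies in $(6,7)$.

It follows that $\log7/H(7)\le\omega\le\log7/H(6)$ and $L/H(7)<p<L/H(6)$. From $\phi(\lambda)=0$ we get $\beta_0=1-L\lambda/((1+\lambda)\log(1+\lambda))$, and this expression is increasing in $\lambda$. Evaluating at $6$ and $7$ gives the stated bounds. The identity $p\log(1+\lambda)=\omega L$ follows from the definitions.
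\end{proof}

\begin{proof}[Proof of Proposition~\ref{scalar}]
If $\bar b=0$, then $\Psi\ge\log\bar m$, and $\alpha=\beta=1/\bar m$ works by concavity of the logarithm. Otherwise, scale so that $\bar b=1$, and write $s=\bar m$. Define the concave function
\[
\Phi(b)=(1-p)K(s,0)+pK(s,\lambda b)+\beta(b-1)-\alpha s .
\]
We need $\Phi(b)\ge\sup_{m\ge0}(\log(m+b)-\alpha m)$. The supremum equals $\log b$ for $b\ge1/\alpha$, and equals the affine function $\alpha b-1-\log\alpha$ for $b\le1/\alpha$. By concavity, it suffices to prove
\begin{equation}\label{two}
\Phi(0)\ge-1-\log\alpha,\qquad\Phi(b)\ge\log b\quad\text{for }b\ge1/\alpha .
\end{equation}

\textbf{Two auxiliary bounds.} First,
\[
\partial_sK(s,0)=\E\frac1{s+g^2}\ge\frac1{\sqrt{2\pi}}\int_\R\Big(\frac1{s+x^2}-\frac{1-e^{-x^2/2}}{x^2}\Big)dx=\sqrt{\frac\pi{2s}}-1 .
\]
Integrating gives
\begin{equation}\label{floor}
K(s,0)+L\ge\sqrt{2\pi s}-s\ge4s\qquad(0\le s\le1/4).
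\end{equation}
Second, the inequalities $(1-v)^{-1/2}\le1+v(1-v)^{-1/2}$ and $x^2e^{-x/2}\le16e^{-2}$ for $x\ge0$ give
\[
-t^2h'(t)=\frac{t^2}4\int_0^1\frac{ve^{-tv/2}}{\sqrt{1-v}}\,dv\le1+8e^{-2}<\frac1p .
\]
So $b\mapsto pH(\lambda b)-L+\beta_0(b-1)-\log b$ is convex. Its value and derivative vanish at $b=1$, by the definitions of $p$ and $\beta_0$. Hence
\begin{equation}\label{tangent}
pH(\lambda b)-L+\beta_0(b-1)\ge\log b\qquad(b>0).
\end{equation}

\textbf{Case 1: $s\le1/4$.} Take $\alpha=2.2$ and $\beta=\beta_0$, so that $\beta\le\alpha\le3/(s+1)$. By~\eqref{floor}, $\Phi(0)\ge-L-0.47>-1-\log2.2$. Using $K(s,\lambda b)\ge H(\lambda b)-L$ together with~\eqref{floor} and~\eqref{tangent},
\[
\Phi(b)\ge\log b+4(1-p)s-2.2s\ge\log b .
\]

\textbf{Case 2: $s>1/4$.} Let $\theta=e^{K(s,0)}$. By Jensen's inequality, $\theta\le s+1$ and $d\theta/ds=\theta\,\E(s+g^2)^{-1}\ge1$. At $s=1/4$, \eqref{floor} gives $\theta\ge e^{1-L}>3/4$. Thus $1/2\le\theta-s\le1$. Take $\alpha=1/\theta$ and $\beta=(\theta-s)/\theta$. Then $\beta\le\alpha\le2/(s+1)$, and the first condition in~\eqref{two} holds with equality.

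For the second condition, write $b=\theta t$ with $t\ge1$, so that $\lambda b\ge4.5$. Since $h'<0$, \eqref{ode} shows that $H(x)-\log(1+x)$ is increasing. By~\eqref{values},
\[
K(s,\lambda b)\ge H(\lambda b)-L\ge\log(1+\lambda b)+H(4.5)-\log5.5-L\ge\log(3.5\,b).
\]
Therefore
\[
\Phi(b)-\log b\ge p\log(3.5t)+(\theta-s)t-1-\log t\ge0.42\log3.5-0.58\log t+\frac t2-1 .
\]
The right side is smallest at $t=1.16$, where it exceeds $0.01$.
\end{proof}

\end{document}
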